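\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{How Profitable Can a Timely Gossip Network Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the subscription game of Kaswan et al., in which users gossip over bidirectional links with probability $p$ per timeslot and subscribe to a server only if gossip leaves them too stale. The server's sampling rate sets a delay $\tau$ that users tolerate. We ask for the largest equilibrium fraction of subscribers over all large networks. As $p\tau\to\infty$, the optimum over connected networks is asymptotically twice that of the periodic equilibria of the line, while networks without a cut vertex offer no asymptotic gain. For minimum degree at least $d$ and edge connectivity at least $k\le d$, the optimum has order $\theta/(d\tau)$, where $\theta=(1-(1-p)^k)^{-1}+\max\{2,\ln d/\ln(1+dp)\}$. This holds for all $d$, $k$ and $p$ once $\tau/\theta$ exceeds a universal constant. The optimum is $(2+o(1))\theta/(d\tau)$ when $d$, $\tau/\theta$ and $\theta+dp^2$ tend to infinity. The last condition is automatic for $k=o(\sqrt d)$ and cannot be dropped in general.
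\end{abstract}

\section{Introduction}
We consider an event that moves to a new version with probability $p_e>0$ in each timeslot. A server samples it with probability $\beta>0$ per slot and passes its latest sample to its subscribers in every slot. The $n$ users are the vertices of a connected simple graph $G$. In each slot, each user sends its version to each neighbor with probability $p\in(0,1]$, independently of everything else. Transmissions take one slot, and receivers keep the newest version they have seen. The version age of a user is the number of versions by which it trails the event \cite{yates}. A user subscribes only if gossip cannot keep its expected age below $L>1$ times that of a subscriber. The server earns the subscriber fraction $F_S$ and pays for sampling.

This Stackelberg game was introduced by Kaswan, Bastopcu, Ulukus, Etesami and Ba\c{s}ar, who solved it on directed lines, directed trees and stars \cite{directed}. In \cite{source}, they found the periodic equilibria of the bidirectional line and the equilibria of the fully-connected network. They regard these as the two ends of a connectivity spectrum and observe that connectivity discourages subscription. This leaves two questions. How much more than the line can a network earn? How much must be lost at a given level of connectivity?

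We answer both when the tolerated delay $\tau=(L-1)(\beta^{-1}+1)$ is long, as it is when the server samples rarely. As $p\tau\to\infty$, the best connected networks have asymptotically twice the subscriber fraction of the line (Theorem~\ref{thm:connected}). Our main result (Theorem~\ref{thm:main}) concerns networks in which every user has at least $d$ neighbors and every cut has at least $k$ edges, where $1\le k\le d$. Let
\begin{align}\label{eq:theta}
\theta=\frac{1}{1-(1-p)^k}+\max\Big\{2,\frac{\ln d}{\ln(1+dp)}\Big\}.
\end{align}
When $\tau/\theta$ exceeds a universal constant, the largest subscriber fraction on large networks of this kind is $\theta/(d\tau)$ up to universal factors. When $d$, $\tau/\theta$ and $\theta+dp^2$ tend to infinity, it is $(2+o(1))\theta/(d\tau)$. The two terms of $\theta$ are the time to cross a cut of $k$ edges and the time to cross a group of $d$ users.

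The effect of connectivity on age, without strategic users, has been studied for grids, generalized rings and hypercubes in \cite{tradeoff}. Maranzatto and Michelen \cite{mm} identified age with a first-passage time and bounded it on general graphs, with constants that depend on the degrees. Lemma~\ref{lem:age} is the discrete-time form of their identity, and the spreading process in it appears in \cite{lapus}. For $p=1$, passage times are hop distances and $\theta=3$. This is the constant in the diameter bound $3n/(d+1)$ of Erd\H{o}s, Pach, Pollack and Tuza \cite{eppt}; see \cite{cs,dms} for hop distances under edge connectivity. Chains of cliques, the counting of disjoint neighborhoods and the packing of balls are classical tools for hop distances \cite{eppt,cs,meirmoon}, and we adapt all three. The logarithm in \eqref{eq:theta} corresponds to Janson's passage time between two vertices of a complete graph \cite{janson}.

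The main new step is to show that, with random delays and in the regimes above, no admissible network spreads an update more slowly than a chain of cliques. One cannot simply wait for each group of $d$ users to be fully informed, since in continuous time this already doubles the logarithmic term \cite{janson}. For fixed $p$, even one wasted slot per group would change the constant. Lemmas~\ref{lem:sparse} and~\ref{lem:dense} handle these two difficulties.

\section{Age Analysis and Problem Formulation}
Throughout, $c$ and $C$ are positive universal constants that may change from line to line. Let $q=1-p$ and $g(y)=(1-q^y)^{-1}$ for $y>0$. We use that $(1-q^y)/y$ is non-increasing, that $g(y)\le 1+1/(py)$, and that $g(k)\ge\max\{1,1/(kp)\}$ for integers $k\ge1$.

\subsection{Average Age at a Non-Subscriber}
In the \emph{spreading process} from a nonempty set $A$, the users in $A$ start out informed, and a user becomes informed when an informed neighbor transmits to it. Equivalently, give the edges independent geometric weights on $\{1,2,\ldots\}$ with mean $1/p$, and let $T(\cdot,\cdot)$ be the least weight of a path between two users or sets. By memorylessness, the informed sets have the same joint law as the balls $\{y:T(A,y)\le t\}$, $t\ge0$. We use both descriptions. Enlarging $A$ or adding edges only speeds up the process.

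Suppose that a waiting time $Y$ of this process has expected remaining value at most $\mu\ge1$ whatever has happened so far. Markov's inequality, applied every $\lceil2\mu\rceil$ slots, gives
\begin{align}\label{eq:restart}
\Prob(Y>3\mu i)\le2^{-i},\qquad i=1,2,\ldots
\end{align}

Let $\cS$ be the set of subscribers and $x_v$ the limiting expected age of user $v$. Each subscriber has age $x_S=p_e(\beta^{-1}+1)$ \cite[(3)]{source}.

\begin{lemma}\label{lem:age}
If $\cS\ne\emptyset$, then $x_v=x_S+p_e\,\E T(v,\cS)$.
\end{lemma}
\begin{Proof}
Start all nodes with the same version. The subscribers then always hold a common version, and no user holds a newer one. Fix $t$, let $B_0=\{v\}$, and obtain $B_{s+1}$ by adding to $B_s$ all users that transmit to $B_s$ in slot $t-s-1$. This is a spreading process, so the first $s$ at which $B_s$ meets $\cS$, say $T$, has the law of $T(v,\cS)$, up to truncation at $t$. For $s\le T$, the version of $v$ at time $t$ is the newest version in $B_s$ at time $t-s$. Thus, if $T\le t$, the age of $v$ is the subscribers' age at time $t-T$ plus the number of event updates since then. Otherwise it is at most $t$. Since $T$ is independent of the event and the sampling and has an exponential tail, the claim follows as $t\to\infty$.
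\end{Proof}

\subsection{The Largest Subscriber Fraction}
Following \cite{source}, $\cS$ is \emph{AC-stable} (AC stands for age compatibility) if every non-subscriber has $x_v<Lx_S$ and no subscriber would have $x_v<Lx_S$ after unsubscribing. The empty set is never AC-stable. By Lemma~\ref{lem:age}, stability means
\begin{align}\label{eq:stable}
\E T(v,\cS)&<\tau \quad\text{for } v\notin\cS,\nonumber\\
\E T(v,\cS\setminus\{v\})&\ge\tau\quad\text{for } v\in\cS.
\end{align}
The server commits to $\beta$, and the users settle on the AC-stable set with the largest $F_S=|\cS|/n$.

Let $\cG(d,k)$ be the class of finite $k$-edge-connected simple graphs with minimum degree at least $d$. Let $\Phi_{d,k}=\Phi_{d,k}(p,\tau)$ be the limit superior, as $n\to\infty$, of the largest $F_S$ over all $n$-user networks in $\cG(d,k)$ and all their AC-stable sets. Sets with one subscriber do not affect this limit. Our upper bounds hold for every AC-stable set with at least two subscribers on every finite network of the class.

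\subsection{Fast Spreading Limits Subscriptions}
Call $G$ \emph{$(m,\mu)$-spreading} if, for every nonempty $A$ and every $w\notin A$, the process from $A$ takes at most $\mu$ slots in expectation to inform either $w$ or at least $m$ users outside $A$. Applying this repeatedly gives
\begin{align}\label{eq:diam}
\E T(v,w)\le\mu\lceil n/m\rceil\qquad\text{for all }v,w.
\end{align}

\begin{lemma}\label{lem:packing}
Let $G$ be $(m,\mu)$-spreading, $0<\eps\le1$ and $\tau>C\mu/\eps$. Every AC-stable set with $|\cS|\ge2$ satisfies
\begin{align*}
F_S\le\frac{2(1+\eps)\mu}{m\,(\tau-C\mu/\eps)}.
\end{align*}
\end{lemma}
\begin{Proof}
For $v\in\cS$, let $R_v=T(v,\cS\setminus\{v\})/2$ and $B_v=\{y:T(v,y)<R_v\}$, all with the same edge weights. By the triangle inequality, these balls are disjoint.

Fix $v$ and another subscriber $w$. Divide the process from $v$ into stages, each ending when $w$ or at least $m$ further users have been informed. After $w$ is informed, stages have length zero. Let $\sigma_i$ be the end of stage $i$, with $\sigma_0=0$. A stage in progress ends no later than a new one started from the current set. Hence, given the past, its length $Y$ has mean at most $\mu$ and satisfies \eqref{eq:restart}. For $\lambda=c\eps/\mu$ with $c$ small, this gives
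\begin{align*}
\E[e^{\lambda Y}\mid\text{past}]\le1+\lambda\mu+C\lambda^2\mu^2\le e^{(1+\eps)\lambda\mu}.
\end{align*}
So $\exp(\lambda(\sigma_i-(1+\eps)\mu i))$ is a supermartingale. As in Kingman's queueing bound \cite{kingman}, the maximal inequality shows that $Z_v=\sup_{i\ge0}(\sigma_i-(1+\eps)\mu i)$ has $\Prob(Z_v>z)\le e^{-\lambda z}$. Thus $\E Z_v\le C\mu/\eps$.

Let $i=\lceil|B_v|/m\rceil$. By time $\sigma_i$, either $w$ or more than $|B_v|$ users are informed. In both cases some user outside $B_v$ is informed, so
\begin{align*}
R_v\le\sigma_i\le(1+\eps)\mu\,(|B_v|/m+1)+Z_v.
\end{align*}
Sum over $v\in\cS$ and take expectations. By \eqref{eq:stable} and disjointness, $|\cS|\tau/2\le(1+\eps)\mu n/m+|\cS|C\mu/\eps$.
\end{Proof}

\subsection{Slow Spreading Sustains Subscriptions}
A \emph{cell} is a $k$-edge-connected simple graph with two terminals $a\ne b$, in which all users except possibly $b$ have degree at least $d$. Its \emph{size} $N$ is its number of users minus one. Its \emph{delay} is $\rho=\E T(a,b)$, computed inside the cell.

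\begin{lemma}\label{lem:comb}
Suppose that a cell satisfies $\E T(a,y)\le C_0\rho$ for all its users $y$. There is $C_1$, depending only on $C_0$, such that for $\tau\ge C_1\rho$,
\begin{align*}
\Phi_{d,k}\ge\big(1-C_1(\rho/\tau)^{1/3}\big)\frac{2\rho}{N\tau}.
\end{align*}
\end{lemma}
\begin{Proof}
We chain copies of the cell by identifying the terminal $b$ of each with the terminal $a$ of the next. Let $h\ge1$ and $M\ge3$ be integers, and let $s=\lceil h^{2/3}\rceil$. Close a chain of $Ms$ cells into a ring. At every $s$th junction, attach a chain of $h$ cells, called a tooth, by its $b$ end. Let $\cS$ consist of the $M$ free ends of the teeth. This \emph{comb} is in $\cG(d,k)$, because every junction is the terminal $a$ of some cell, and gluing at vertices preserves $k$-edge-connectivity. It has $F_S=1/((h+s)N)$ for every $M$.

The crossing times of different cells are independent and have mean $\rho$. By \eqref{eq:restart}, their second moment is at most $C\rho^2$. Chernoff's bound with $e^{-y}\le1-y+y^2/2$ for $y\ge0$ shows that a sum of $i$ of them is at most $(i-x)\rho$ with probability at most $e^{-cx^2/i}$.

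A simple path from a subscriber $v$ to another subscriber first crosses the tooth of $v$. It then crosses $rs$ ring cells in one of two directions, for some $r\ge1$, and another tooth. These last two parts contain $h+rs\le2rh$ cells. So the probability that they have weight at most $h\rho$ for some such path is at most $2\sum_{r\ge1}e^{-crs^2/h}\le Ch^{-1/3}$. Therefore,
\begin{align*}
\E T(v,\cS\setminus\{v\})\ge(2-Ch^{-1/3})h\rho.
\end{align*}
For large $\tau/\rho$, this is at least $\tau$ if $h=\lceil(1+C'(\rho/\tau)^{1/3})\tau/(2\rho)\rceil$ with a suitable universal $C'$. Every non-subscriber $y$ has $\E T(y,\cS)\le(h+s+C_0)\rho$, which is then less than $\tau$ if $C_1$ is large. Hence $\cS$ is AC-stable, and substituting $h$ in $F_S$ gives the bound.
\end{Proof}

\section{Arbitrary Connected Networks}
The best periodic equilibrium of the line has $F_S=1/m^*$, where $m^*$ is the least spacing at which subscribers are AC-stable \cite[Sec.~III]{source}. At spacing $m$, the time $T(v,\cS\setminus\{v\})$ is the smaller of two independent sums of $m$ weights. Each has mean $m/p$ and variance at most $m/p^2$, so the smaller has mean between $(m-\sqrt m)/p$ and $m/p$. Thus the line has $F_S=(1+o(1))/(p\tau)$ as $p\tau\to\infty$.

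\begin{theorem}\label{thm:connected}
As $p\tau\to\infty$: (a) $\Phi_{1,1}=(2+o(1))/(p\tau)$. (b) The corresponding optimum over networks without a cut vertex is $(1+o(1))/(p\tau)$.
\end{theorem}
\begin{Proof}
(a) Every connected network is $(1,1/p)$-spreading. Lemma~\ref{lem:packing}, with $\eps$ fixed but arbitrarily small, gives the upper bound. A single edge is a cell with $N=1$ and $\rho=1/p$, so Lemma~\ref{lem:comb} gives the lower bound.

(b) While at least two users are uninformed, at least two of them have an informed neighbor, as otherwise there is a cut vertex. In each slot, watch one such edge into each of two such users. Successes on watched edges accrue at mean rate $2p$. For any integer $m\ge1$, it therefore takes at most $(m+1)/(2p)$ slots in expectation to have $m$ successes or at most one uninformed user. A last user takes at most $1/p$ more. So $G$ is $(m,(m+3)/(2p))$-spreading, and Lemma~\ref{lem:packing} with $m$ large and $\eps$ small gives the upper bound. Rings with spacing $m^*$ attain it, since their non-subscribers have $\E T(y,\cS)\le m^*/(2p)<\tau$.
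\end{Proof}

To translate this into profit, fix $p$ and $L$ and take a quadratic sampling cost $\gamma\beta^2$, as in \cite[Sec.~V]{source}. A nonnegative utility requires $\beta\le\gamma^{-1/2}$. So if the subscriber fraction is $(\kappa+o(1))\beta$ as $\beta\to0$, the optimal utility is $(\kappa^2+o(1))/(4\gamma)$ as $\gamma\to\infty$. The line has $\kappa=1/(p(L-1))$, and Theorem~\ref{thm:connected}(a) gives
\begin{align*}
\sup_\beta\big(\Phi_{1,1}-\gamma\beta^2\big)=\frac{1+o(1)}{\gamma p^2(L-1)^2}.
\end{align*}
Hence, as $\gamma\to\infty$, a comb chosen for the given cost earns four times the profit of the line, and no large connected network earns more, up to a factor $1+o(1)$.

\section{Networks with Given Degree and Connectivity}
Write $\ell=\ln d/\ln(1+dp)$ and $u=1+1/(dp)$, so that $\theta=g(k)+\max\{2,\ell\}$. From $g(k)\ge1/(dp)$ and $dp/(1+dp)\le\ln(1+dp)\le dp$, we get
\begin{align}\label{eq:u}
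\frac{1}{\ln(1+dp)}\le u\le\theta,\qquad \frac u\theta\le\frac1\theta+\frac1{\ln d}\quad(d\ge2),
\end{align}
where the restriction $d\ge2$ concerns only the last inequality.

\subsection{Spreading in Every Admissible Network}
We begin with growth from a single user.

\begin{lemma}\label{lem:growth}
Let $0<\eps\le1/8$, and let $\delta\ge1$ be an integer. In a graph with minimum degree at least $\delta$, the expected time for the process from any user to reach size at least $(1-\eps)\delta$ is at most
\begin{align*}
\frac{1+\ln(2\delta)}{(1-2\eps)\ln(1+\delta p)}+\frac{4}{\eps^2\min\{\delta p,1\}}.
\end{align*}
\end{lemma}
\begin{Proof}
Suppose that $j<(1-\eps)\delta$ users are informed, and let $n_y\le j$ count the informed neighbors of an uninformed user $y$. Then $\sum_yn_y\ge j(\delta-j)$. The users $y$ are informed in the next slot independently, with probabilities at least $(n_y/j)(1-q^j)$. These sum to at least
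\begin{align*}
\nu_j=(\delta-j)(1-q^j)\ge(\delta-j)\frac{jp}{1+jp}.
\end{align*}
We slow the process by discarding receptions at random, so that its increment $Z$ is a sum of independent Bernoulli trials with total mean exactly $\nu_j\le\delta$.

Let $H(j)=\sum_{1\le i<j}1/i$, and reveal the trials one at a time. Consider a trial of mean $\pi$ that follows trials of total mean $x$. By Jensen's inequality, it raises $H$ in expectation by at least $\pi/(j+x)\ge\ln(j+x+\pi)-\ln(j+x)$. Summing,
\begin{align*}
\E[H(j+Z)-H(j)]\ge\ln(1+\nu_j/j).
\end{align*}
If $j\le\eps\min\{\delta,1/p\}$, then $\nu_j/j\ge(1-2\eps)\delta p$, and the right side is at least $\alpha_1=(1-2\eps)\ln(1+\delta p)$. Otherwise, $\nu_j\ge\alpha_2=\eps^2\delta\min\{\delta p,1\}/2$. Thus the potential $H(j)/\alpha_1+j/\alpha_2$ gains at least one per slot in expectation until the target is reached. The expected time is therefore at most $\E H(J)/\alpha_1+\E J/\alpha_2$, where $J$ is the final size.

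After the trial that reaches the target, the remaining trials of that slot have total mean at most $\delta$. Hence $\E J\le2\delta$, and $\E H(J)\le1+\E\ln J\le1+\ln(2\delta)$.
\end{Proof}

From a general set $A$, a newly informed user may have few uninformed neighbors, so Lemma~\ref{lem:growth} does not apply directly. We first set aside the users that are strongly attached to $A$. Either they are numerous, which is progress in itself, or the rest of the network keeps almost all of its minimum degree.

\begin{lemma}\label{lem:sparse}
For $0<\eps\le1/8$, every $G\in\cG(d,k)$ is $(m,\mu)$-spreading with
\begin{align*}
m=(1-3\eps)d,\qquad\mu=g(k)+(1+C\eps)\ell+Cu/\eps^2.
\end{align*}
\end{lemma}
\begin{Proof}
Fix $A$ and $w$, and let $W_0=A$. Let $D_i$ be the set of users outside $W_{i-1}$ with at least $\eps d$ neighbors in $W_{i-1}$, and let $W_i=W_{i-1}\cup D_i$. Stop at the first $r\ge1$ with $|D_r|<\eps d$ or $|W_r\setminus A|\ge2d$. These sets are deterministic, and $r\le1+2/\eps\le3/\eps$.

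From a user in $D_i$, follow its lightest edge into $W_{i-1}$, and continue in this way until $A$ is reached. Each step inspects new edges and has expected weight at most $g(\eps d)\le u/\eps$. So every user in $W_r$ has expected passage time at most $3u/\eps^2$ from $A$, using only edges inside $W_r$.

If $w\in W_r$, we are done. If $|W_r\setminus A|\ge2d$, the $d$th smallest passage time in $W_r\setminus A$ is at most twice the average one. Then $d$ new users are informed in expected time at most $6u/\eps^2$, and we are done again.

Otherwise, the complement $U$ of $W_r$ is nonempty and $|D_r|<\eps d$. Each user in $U$ has fewer than $\eps d$ neighbors in $W_{r-1}$ and fewer than $\eps d$ in $D_r$. So the induced graph $G[U]$ has minimum degree at least $\delta=\lceil(1-2\eps)d\rceil$. At least $k$ edges join $W_r$ to $U$. Let $z\in U$ be the end of the lightest one. The weights inside $W_r$, across the cut and inside $U$ are independent. Hence $z$ is reached in expected time at most $3u/\eps^2+g(k)$, and we may apply Lemma~\ref{lem:growth} to $G[U]$ from $z$. It yields $(1-\eps)\delta\ge m$ informed users in $U$. Since $\ln(1+\delta p)\ge(1-2\eps)\ln(1+dp)$, \eqref{eq:u} bounds the additional expected time by $(1+C\eps)\ell+Cu/\eps^2$.
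\end{Proof}

With $\eps=1/8$, Lemma~\ref{lem:sparse} and \eqref{eq:u} show that
\begin{align}\label{eq:crude}
\text{every }G\in\cG(d,k)\text{ is }(d/2,\,C\theta)\text{-spreading.}
\end{align}
When $\theta$ is bounded, the term $Cu/\eps^2$ is too large to give a sharp constant. The next lemma avoids it by reserving many neighborhoods one after another, and only then informing them all at once.

\begin{lemma}\label{lem:dense}
Let $0<\eps\le1/8$ and $j=\lceil1/\eps\rceil$. If $dp^2$ is large enough in terms of $\eps$ alone, every $G\in\cG(d,k)$ is $(m,\mu)$-spreading with
\begin{align*}
m=(1-2\eps)jd,\qquad\mu=\frac{j\,(g(k)+2)}{1-\eps}+6.
\end{align*}
\end{lemma}
\begin{Proof}
Fix $A$ and $w$. We maintain a set $K$, initially $A$, each of whose members is informed or has an informed neighbor. We enlarge it in $j$ rounds.

At the start of a round, let $W$ consist of $A$ and all users with at least $\eps d$ neighbors in $K$. Consider an uninformed $y\in W$ and any two consecutive slots. Each neighbor of $y$ in $K$ is informed after the first slot and transmits to $y$ in the second with probability at least $p^2$, independently of the others. So $y$ stays uninformed with probability at most $e^{-\eps dp^2}\le\eps^2$. If $w\in W$, we wait for $w$, which takes at most $2/(1-\eps)$ slots in expectation, and stop.

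Otherwise, fix $k$ edges leaving $W$. By Markov's inequality, after two slots at least $(1-\eps)k$ of them have an informed inner end, with probability at least $1-\eps$. Repeat until this happens. Then wait until the outer end $z$ of one of the $k$ edges is informed, which takes at most $g((1-\eps)k)\le g(k)/(1-\eps)$ slots in expectation. Add all neighbors of $z$ to $K$. Since $z\notin W$, more than $(1-\eps)d$ of them are new to $K$. In either case, the round has expected length at most $(g(k)+2)/(1-\eps)$.

After $j$ rounds, choose $K'\subseteq K\setminus A$ of size $M=\lceil(1-\eps)jd\rceil\ge d$. We claim that after any three further slots, at least $(1-\eps)M\ge m$ users outside $A$ are informed with conditional probability at least $1/2$. Repeating the attempt then costs at most six slots in expectation, which proves the lemma.

Let $I$ initially be the informed set. Examine the users $x\in K'$ in a fixed order, stopping early if $|I\setminus A|\ge M$. Call $x$ \emph{open} if, at its turn, it has at least $d/2$ neighbors outside $I$. For an open $x$, choose $\lceil d/2\rceil$ of these neighbors. Reveal whether $x$ is informed after the first slot. If it is, add to $I$ those chosen neighbors to which $x$ transmits in the second slot. Different users $x$ involve different transmissions, so each open user adds at least $dp^2/2$ users in conditional expectation. At most $M+d\le2M$ users are added in total. Hence the expected number of open users is at most $4M/(dp^2)$.

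An examined user that is not open has more than $d/2$ neighbors in $I$, and these are all informed after the second slot. It is uninformed after the third with probability at most $e^{-dp/2}$. The expected number of examined users left uninformed is thus at most
\begin{align*}
M\big(4/(dp^2)+e^{-dp/2}\big)\le\eps M/2.
\end{align*}
With probability at least $1/2$, their number is at most $\eps M$. If all of $K'$ was examined, the claim follows. If the examination stopped early, $M$ users outside $A$ are informed anyway.
\end{Proof}

\subsection{Matching Cells}
The \emph{clique cell} is a complete graph on $d+1$ users, one of which is $a$, together with a user $b$ joined to $k$ clique users other than $a$. It is $k$-edge-connected and has size $d+1$.

\begin{lemma}\label{lem:clique}
The clique cell has $c\theta\le\rho\le C\theta$, and $\E T(a,y)\le C\rho$ for all $y$. If $d\to\infty$ and $\theta\to\infty$, then $\rho\ge(1-o(1))\theta$.
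\end{lemma}
\begin{Proof}
The clique is in $\cG(d,k)$, so its expected passage times are at most $C\theta$ by \eqref{eq:diam} and \eqref{eq:crude}. Using the lightest edge at $b$ gives $g(k)\le\rho\le C\theta+g(k)\le C\theta$.

Until $b$ is informed, the process from $a$ agrees with the process on the clique alone. The latter has expected size at most $(1+dp)^s$ after $s$ slots. By symmetry, it contains a given user other than $a$ with probability at most $(1+dp)^s/d$. For integers $t\ge0$, a union bound gives
\begin{align*}
\Prob(T(a,b)\le t)\le\sum_{s<t}\frac{kp(1+dp)^s}{d}\le\frac{k(1+dp)^t}{d^2}.
\end{align*}
In any later slot, an uninformed $b$ becomes informed with probability at most $1-q^k$. Therefore,
\begin{align}\label{eq:cliquedelay}
\rho\ge\big(1-k(1+dp)^t/d^2\big)\,(t+g(k)).
\end{align}
For $t=\lfloor(1-\eps)\ell\rfloor$, the first factor is at least $1-d^{-\eps}$. The second is at least $(1-\eps)\ell$ and at least $(1-\eps)\theta-3$. Taking $\eps=1/2$ gives $\rho\ge c\ell$, which is trivial for $d=1$. With $\rho\ge g(k)\ge1$, this gives $\rho\ge c\theta$, and hence $\E T(a,y)\le C\rho$. Taking $\eps=(\ln d)^{-1/2}$ gives the last claim.
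\end{Proof}

For the second cell, let a \emph{block} consist of a clique on $d$ users, called its core, and two further sets of $\lceil\sqrt k\rceil$ users, called its entrance and exit. Each entrance and exit user is joined to the whole core, and the block has no other edges. The \emph{gated cell} is a row of $j\ge2$ blocks, with exactly $k$ edges from each exit to the next entrance. Its terminals lie in the first entrance and the last exit.

\begin{lemma}\label{lem:gated}
If $dp^2\ge1$, the gated cell has $N\le j(d+2\lceil\sqrt d\rceil)$, $(j-1)\theta\le\rho\le Cj\theta$, and $\E T(a,y)\le C\rho$ for all $y$.
\end{lemma}
\begin{Proof}
Since $(1+dp)^2\ge d$, we have $\theta=g(k)+2$. A block arises from a complete graph on $d+1$ users by adding users of degree $d$, so it is $d$-edge-connected. The cell is therefore in $\cG(d,k)$. It has at most $3jd$ users, so \eqref{eq:diam} and \eqref{eq:crude} bound all its expected passage times by $Cj\theta$. A path from $a$ to $b$ uses at least two edges in every block, and at least one edge in each of the $j-1$ cuts of $k$ edges. Hence $\rho\ge2j+(j-1)g(k)\ge(j-1)\theta$, and the claims follow.
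\end{Proof}

\subsection{The Optimal Subscriber Fraction}
\begin{theorem}\label{thm:main}
Let $1\le k\le d$ and $0<p\le1$.

(a) If $\tau\ge C\theta$, then $c\,\theta/(d\tau)\le\Phi_{d,k}\le C\theta/(d\tau)$.

(b) Along any sequence of parameters with $d\to\infty$, $\tau/\theta\to\infty$ and $\theta+dp^2\to\infty$,
\begin{align}\label{eq:main}
\Phi_{d,k}=(2+o(1))\,\frac{\theta}{d\tau}.
\end{align}
\end{theorem}
\begin{Proof}
(a) The upper bound follows from \eqref{eq:crude} and Lemma~\ref{lem:packing} with $\eps=1$. The lower bound follows from Lemmas~\ref{lem:comb} and~\ref{lem:clique}.

(b) By passing to subsequences, we may assume that $\theta\to\infty$ or that $dp^2\to\infty$. Fix $\eps\le1/8$. In the first case, $u=o(\theta)$ by \eqref{eq:u}, and we use Lemma~\ref{lem:sparse}. In the second case, we use Lemma~\ref{lem:dense}. Either way, every network in $\cG(d,k)$ is $(m,\mu)$-spreading with $\mu=o(\tau)$ and $\mu/m\le(1+C\eps+o(1))\theta/d$. Lemma~\ref{lem:packing} gives $\limsup d\tau\Phi_{d,k}/\theta\le2+C\eps$, and $\eps$ is arbitrary.

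For the lower bound, apply Lemma~\ref{lem:comb}. In the first case, the clique cell has $\rho=o(\tau)$ and $\rho/N\ge(1-o(1))\theta/d$. In the second case, the gated cell with any fixed $j$ has $\rho=o(\tau)$ and $\rho/N\ge(1-1/j-o(1))\theta/d$ by Lemma~\ref{lem:gated}. Since $j$ is arbitrary, both cases give $\liminf d\tau\Phi_{d,k}/\theta\ge2$.
\end{Proof}

Given $d\to\infty$, the condition $\theta+dp^2\to\infty$ holds for every $k$ if $p$ is fixed or if $dp\le d^{o(1)}$. Since $\theta\ge1/(kp)$, it also holds for every $p$ if $k=o(\sqrt d)$. It cannot be dropped. For $p=d^{-3/5}$ and $k=\lceil1/p\rceil$, we have $\theta=g(k)+5/2+o(1)$, which is bounded. Yet \eqref{eq:cliquedelay} with $t=3$ gives $\rho\ge g(k)+3-o(1)$, so combs of clique cells exceed \eqref{eq:main} by a constant factor.

The upper bound also limits how cheaply subscribers can be retained. For every $G\in\cG(d,k)$ and every AC-stable set with $|\cS|\ge2$, the sampling rate satisfies
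\begin{align*}
\beta\ge c\,(L-1)\min\{dF_S,1\}/\theta.
\end{align*}
Indeed, $\beta\ge(L-1)/\tau$, and by \eqref{eq:crude} and Lemma~\ref{lem:packing}, either $\tau\le C\theta$ or $\tau\le C\theta/(dF_S)$.

\section{Numerical Results}
The gain over the line is visible at the parameters $L=10$, $p=0.2$ and $\beta=0.6$ of \cite[Sec.~V]{source}. There, $\tau=24$ and the line has $F_S=1/7$. Take a ring, attach a path of three edges to each of its users, and let the ends of these paths subscribe. Every non-subscriber has $\E T(y,\cS)\le15$. A subscriber $v$ has $\E T(v,\cS\setminus\{v\})=15+\E T'$, where $T'$ is the passage time from the base of its path to the other subscribers. For each $r\ge1$, at most two such routes have $3+r$ edges. With $Y_t$ binomial with parameters $t$ and $0.2$,
\begin{align*}
\Prob(T'\le t)\le2\sum_{r\ge1}\Prob(Y_t\ge3+r)=2\,\E(Y_t-3)^+.
\end{align*}
The last expectation vanishes for $t\le3$. For $t=4,\ldots,9$, it is below $0.002$, $0.008$, $0.019$, $0.039$, $0.069$ and $0.109$. Thus $\E T'\ge\sum_{t=0}^9\Prob(T'>t)>9.5$, and this set is AC-stable with $F_S=1/4$. Conversely, in any connected network, two subscribers must be at least five hops apart, because $4/p<24$. Their balls of two hops are disjoint and contain at least three users each. So no AC-stable set with $|\cS|\ge2$ exceeds $F_S=1/3$.

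\section{Conclusion}
We bounded how far the choice of topology can raise the subscriber fraction when users tolerate long delays. As $p\tau\to\infty$, the line is asymptotically as good as any network without a cut vertex, and a factor of two below the best connected networks. Under minimum degree $d$ and edge connectivity $k$, the optimum has order $\theta/(d\tau)$ for $\tau\ge C\theta$, with leading constant $2$ under the conditions of Theorem~\ref{thm:main}(b). We have not determined the optimum for $\tau<C\theta$. The leading constant also remains open for fixed $d\ge2$, and when $\theta+dp^2$ stays bounded.

\end{document}
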